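# A Short Analysis of Thompson Sampling for Bandits With Cool-Down Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with cool-down periods, a successful pull disables the arm for a fixed, possibly unknown, number of rounds. The main theorem of Zhu & Liu (2025) is an explicit logarithmic regret bound for unknown durations. We show that it is false as printed, for two independent reasons. Its set of important arms can be too small, and its algorithm can test durations at too high a cost. After correcting that set and replacing the test schedule by a simpler one, we give a short, self-contained proof of a bound that implies both branches of the claimed inequality and has a smaller remainder. The same proof covers known durations and sleeping bandits.

## 1 Introduction

Thompson Sampling (Thompson, 1933) attains the lower bound of Lai & Robbins (1985) for Bernoulli bandits (Kaufmann et al., 2012; Agrawal & Goyal, 2013). The difficult step in its analysis is to control under-estimation of the best arm. For Beta posteriors, Agrawal & Goyal (2013) and Jin et al. (2022) do this with sharp binomial tail estimates. Baudry et al. (2023) obtain a simpler analysis for a modified sampling rule.

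Several models let the available arms change. In sleeping bandits the available set is announced in each round (Kleinberg et al., 2010). In blocking bandits every pull makes the arm unavailable for a while, and the agent sees which arms are blocked (Basu et al., 2019; Atsidakou et al., 2021). Zhu & Liu (2025), cited below as ZL, introduced the model in which only successes block an arm and availability may be hidden. We know of no other analysis of that model.

### 1.1 Contributions

1. We disprove ZL Theorem 4 as printed (Propositions 1 and 2). **What we prove is therefore a corrected theorem, and it is not a theorem about ZL Algorithm 2.**
2. We prove the corrected theorem (Theorem 3) from Chernoff bounds and the Beta–binomial identity. No earlier regret bound is invoked. The under-estimation step becomes a short likelihood-ratio computation (Lemma 1).
3. We obtain a corrected ZL Theorem 2, and ZL Theorem 3 as stated, as special cases of the argument. Their algorithm needs no change in these two settings.

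Several ingredients are borrowed.

- From ZL come the upper estimate of each duration, the use of only certainly active pulls in the posterior, the idea of stopping tests after an improbable run of failures, and the observation that $D$ failures reset the system.
- The odds comparison in Lemma 4 and the argument of Lemma 5 are due to Agrawal & Goyal (2013).
- The telescoping of gaps is due to Kleinberg et al. (2010).
- Lemma 1 restricts the marginal likelihood to a small interval, a standard device in posterior consistency (Schwartz, 1965).

### 1.2 Problem Formulation

There are $M\ge2$ arms with unknown success rates $1>p_1>\dots>p_M>0$ and durations $l_k\in\{0,\dots,D\}$. The agent knows $D\ge1$ and the horizon $T\ge2$, but not the order of the arms.

The *age* of arm $k$ in round $t$ is $g_k(t)=\min(D,t-s-1)$, where $s<t$ is the round of its latest success. Before its first success the age is $D$. The vector of ages is the *state*. Arm $k$ is *active* if $g_k(t)\ge l_k$. An active arm pays a Bernoulli$(p_k)$ reward, and an inactive arm pays $0$.

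Let $a(t)$ be the pulled arm and $a^*(t)$ the best active arm. If no arm is active, set $a^*(t)=M+1$, with $p_{M+1}=0$. The regret is
$$R(T)=\mathbf E\sum_{t=1}^T\Big(p_{a^*(t)}-p_{a(t)}\mathbf 1\{a(t)\text{ is active}\}\Big).$$
This is the quantity treated in ZL's proof. Their displayed definition omits the indicator and gives a quantity $\hat R(T)\le R(T)$, so our upper bounds cover both.

A *mistake* is a round in which some arm is active and $a(t)\ne a^*(t)$. Only mistakes contribute to $R(T)$. With $K$ the Bernoulli Kullback–Leibler divergence, put
$$h=\log T,\qquad \lambda_k=-\log(1-p_k),\qquad \Gamma(r)=\sum_{j=2}^M\sum_{i=1}^{j-1}\frac{p_i-p_{i+1}}{K(p_j,p_{\min(i,r)})}.$$
Constants in $O(\cdot)$ depend only on $(p,l,D)$.

### 1.3 Technical Challenges

**Rare states.** A mistake can lead to a state that correct play never visits. Such states must not affect the leading term of the regret.

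**The cost of tests.** It takes about $h/\lambda_k$ failures to establish that arm $k$ is inactive at a given age. These tests are cheap when all better arms are inactive, but that may be possible only at certain ages. The agent should spend nearly all its tests on the largest such age, without knowing which age this is.

## 2 Algorithms

### 2.1 Known Cool-Down Duration

ZL Algorithm 1 starts every arm with a uniform prior. In each round it draws a sample from the posterior of each active arm, pulls the arm with the largest sample, and updates that arm's posterior.

### 2.2 Unknown Cool-Down Duration

The agent keeps a lower estimate $L_k$ and an upper estimate $U_k$ of $l_k$. Arm $k$ is *safe* if $g_k(t)\ge U_k$, and *unsafe* otherwise. For $0\le g<D$ let $c_g=3^{D-g}$.

> **Algorithm S.** Start with $\alpha_k=\beta_k=1$, $L_k=0$, $U_k=D$ and counters $o_{k,g}=0$. In each round:
>
> 1. Draw $\theta_k\sim\mathrm{Beta}(\alpha_k,\beta_k)$ independently for all $k$.
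> 2. Scan the arms in decreasing order of $\theta_k$, stopping at the first pull. On reaching arm $k$, of age $g$:
>    - If $k$ is safe, pull it. Add $1$ to $\alpha_k$ on success and to $\beta_k$ on failure. This is a *safe pull*.
>    - If $L_k\le g<U_k$, add $1$ to $o_{k,g}$. If now $o_{k,g}=f^{c_g}$ for an integer $f$, pull $k$. This is the *$f$-th test of $(k,g)$*.
>    - If neither rule pulls $k$, *pass over* it.
> 3. If every arm was passed over, pull any arm.
> 4. After any success of an arm $k$ at age $g$, set $U_k=\min(U_k,g)$.
> 5. After a failed $f$-th test of $(k,g)$, set $L_k=g+1$ if $f\ge h/\tilde\lambda_k+h^{2/3}$, where $\tilde\lambda_k=-\log\frac{\beta_k}{\alpha_k+\beta_k}$.

The spacing $f^{c_g}$ replaces the bisection, urgency rule and waitlist of ZL Algorithm 2. Rarely reached ages receive few tests. Among the frequently reached ages, the largest finishes first and closes all those below it.

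## 3 Additional Concepts

The *greedy policy* always pulls $a^*(t)$, or any arm if none is active. ZL's important set $\mathcal I$ consists of the arms in the periodic schedule that this policy follows when every pull of an active arm succeeds. Compare the parameter $K_g$ of Basu et al. (2019).

Failures must also be taken into account. Let $\mathcal S$ be the set of states that the greedy policy reaches with positive probability from $(D,\dots,D)$, and define
$$m=\max\{k\le M:\ k\text{ is the best active arm in some state of }\mathcal S\}.$$
Always $m\ge|\mathcal I|$. The inequality can be strict, contrary to ZL Lemma 1.

## 4 Theoretical Results and Comparisons

Throughout, $0<\epsilon\le1$.

### 4.1 Known Cool-Down Durations

**Theorem 1.** *With known durations, ZL Algorithm 1 satisfies $R(T)\le(1+\epsilon)\Gamma(m)\log T+O(\epsilon^{-2})$.*

### 4.2 Sleeping Bandit Scenario

**Theorem 2.** *Suppose a nonempty active set, which may depend on the past, is announced before each round. Then ZL Algorithm 1 satisfies $R(T)\le(1+\epsilon)\Gamma(M)\log T+O(\epsilon^{-2})$.*

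### 4.3 Unknown Cool-Down Durations

**Theorem 3.** *Let $B=\Gamma(m)+\sum_{j=2}^M p_j/\lambda_{j-1}$. Algorithm S satisfies*
$$R(T)\le B\log T+O\big((\log T)^{2/3}\big),$$
*and consequently $R(T)\le(1+\epsilon)B\log T+O(\epsilon^{-2})$.*

**Remark 1** (Comparison with ZL Theorem 4). That theorem asserts, with $r=|\mathcal I|$, that
$$R(T)\le(1+\epsilon)\min\Big\{2\Gamma(r)+\sum_{j=2}^Mj,\ \ \Gamma(r)+(1+\epsilon)\sum_{j=2}^M\frac{p_i}{\lambda_j}\Big\}\log T+O(\log\log T)+O\Big(\frac{\log(1/\epsilon)}{\epsilon^2}\Big).\tag{1}$$
The index $i$ is unbound there. In their proof it denotes an arm better than $j$. For every $i\le j$,
$$p_j/\lambda_{j-1}\le p_j/\lambda_j\le\min(1,\,p_i/\lambda_j).$$
Thus Theorem 3 implies both branches of (1) with $r=m$, without the $\log\log T$ term or the factor $\log(1/\epsilon)$. When $m=|\mathcal I|$, Algorithm S satisfies the printed inequality itself.

**Sketched proof of Theorem 3.** An arm is unsafe only just after a success, and all but $D$ of its successes enter its posterior. Hence the samples of unsafe arms are accurate in all but $O(1)$ rounds in expectation. Up to $O(1)$ rounds, every mistake is then of one of two kinds. It may be a safe pull of an arm whose sample is too high, and these cost about $\Gamma(m)h$ in total. Or it may be a test of an inactive arm $k$ while all better arms are inactive. There are at most about $h/\lambda_k$ such tests, each costing at most $p_{k+1}$. Appendix A gives the complete proof.

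## 5 Further Discussions

Both the important set and the test schedule had to change. The following results are proved in Appendix B and are not used in the upper bounds.

**Proposition 1.** *No policy satisfies (1) with $r=|\mathcal I|$ on all instances, even if it knows the durations. In particular, ZL Theorem 2, which is Theorem 1 with $|\mathcal I|$ in place of $m$, is false.*

**Proposition 2.** *ZL Algorithm 2 violates (1) on some instance with $m=|\mathcal I|$. This remains true with $\hat R$ in place of $R$.*

## 6 Conclusion

The regret bound proposed by ZL holds, in a stronger form, once important arms are defined through reachable states and tests follow the schedule of Algorithm S. Two limitations remain. Our stopping threshold uses the horizon, whereas ZL take the horizon as an input but use the current round in their threshold. Also, our remainder constants grow very quickly with $D$, so we make no claim about short horizons.

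## A Regret Analysis

### A.1 Preliminaries

We use two standard facts. The first is the Chernoff–Hoeffding bound
$$\mathbf P(\mathrm{Bin}(n,y)\le nx)\le e^{-nK(x,y)}\le e^{-2n(x-y)^2}\qquad(x<y),$$
together with its upper-tail counterpart. The second is the identity
$$\mathbf P\big(\mathrm{Beta}(s+1,n-s+1)>y\big)=\mathbf P\big(\mathrm{Bin}(n+1,y)\le s\big).$$

**Lemma 1** (Posterior odds). *Let $S\sim\mathrm{Bin}(n,p)$, let $\Pi$ be the law $\mathrm{Beta}(S+1,n-S+1)$, and let $0<\delta<p$. Then*
$$\mathbf E\,\frac{\Pi(\theta\le p-\delta)}{\Pi(\theta>p-\delta)}\le\frac3\delta e^{-4n\delta^2/9}.$$
*If also $\delta<1-p$, then $\mathbf E\,\Pi(|\theta-p|\ge\delta)\le\frac6\delta e^{-4n\delta^2/9}$.*

*Proof.* Let $\ell(x)=x^S(1-x)^{n-S}$ and $J=[p-2\delta/3,\,p-\delta/3]$. By Cauchy–Schwarz, the odds are at most
$$\frac{\int_0^{p-\delta}\ell}{\int_J\ell}\le\frac1{|J|^2}\int_0^{p-\delta}\!\!\int_J\frac{\ell(x)}{\ell(z)}\,dz\,dx.$$
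In this range $z-x\ge\delta/3$ and $p-z\ge\delta/3$, so
$$\mathbf E\frac{\ell(x)}{\ell(z)}=\Big(\frac{px}z+\frac{(1-p)(1-x)}{1-z}\Big)^n=\Big(1-\frac{(z-x)(p-z)}{z(1-z)}\Big)^n\le e^{-4n\delta^2/9}.$$
Integrating gives the first claim. A probability is at most its odds, so the second follows by exchanging successes and failures. ∎

### A.2 Notations

Let $3\Delta$ be the smallest gap in the sequence $1,p_1,\dots,p_M,0$. We may assume $T$ is large, since bounded $T$ is absorbed in the constants.

The rewards of the safe pulls of arm $k$ are read from an infinite i.i.d. Bernoulli$(p_k)$ sequence. This is legitimate because $U_k\ge l_k$ always, so safe arms are active. Let $\Pi_{k,n}$ be the posterior after the first $n$ terms, and let $n_k(t)$ be the number of safe pulls of $k$ before round $t$.

Let $w(t)$ be the sample of the arm at which the scan stops, with $w(t)=0$ if all arms are passed over. Almost surely, the scan reaches $k$ exactly when $\theta_k(t)\ge w(t)$. A set of rounds is *predictable* if the membership of each round is determined before that round begins. We drop $t$ when it is clear.

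### A.3 Basic Properties

**Lemma 2.** *At all times $n_k\ge o_{k,g}-D$. For each $n$, arm $k$ is unsafe in at most $D(D+1)$ rounds with $n_k=n$.*

*Proof.* A success while unsafe strictly lowers $U_k$, so there are at most $D$ of these. Different increments of $o_{k,g}$ follow different successes, which gives the first claim.

A safe arm stays safe until its next success. Hence an unsafe round with $n_k=n$ lies within $D$ rounds after either the $n$-th safe pull or a success while unsafe. ∎

**Lemma 3.** *Let $F_k=\lceil h/\lambda_k+2h^{2/3}\rceil$. With probability $1-O(1/T)$, every pair $(k,g)$ is tested at most $F_k$ times and $o_{k,g}\le F_k^{c_g}$. The expected number of rounds in which an active arm is passed over is $O(1)$.*

*Proof.* Let $\mathcal E$ be the event that both of the following hold.

- For all $k$ and all $n\ge h^2-D$, the estimate $\tilde\lambda_k$ formed from $n$ rewards satisfies $|h/\tilde\lambda_k-h/\lambda_k|\le h^{2/3}$.
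- No pair $(k,g)$ with $g\ge l_k$ fails its first $\lceil h/\lambda_k\rceil$ tests.

The first condition holds if the empirical means are within a small constant times $h^{-1/3}$ of the true means. By Hoeffding's bound it fails with probability at most $2M\sum_{n\ge h^2-D}e^{-cnh^{-2/3}}=O(1/T)$, for some $c>0$. The second fails with probability at most $MDe^{-h}$. So $\mathbf P(\mathcal E^c)=O(1/T)$, and $\mathcal E^c$ contributes $O(1)$ to any expected number of rounds.

At an $f$-th test with $f\ge h^{2/3}$, Lemma 2 gives $n_k\ge f^3-D\ge h^2-D$. On $\mathcal E$, the condition in step 5 therefore requires $f\ge h/\lambda_k$, and it holds at $f=F_k$. Whether the $F_k$-th test succeeds or fails, the counter then stops. This proves the first claim.

A successful test ends the testing of its pair. So on $\mathcal E$, step 5 never raises $L_k$ above $l_k$, and passing over an active arm $k$ increments some $o_{k,g}$ with $g\ge l_k$. For such $g$ we have $\mathbf P(o_{k,g}>f^{c_g})\le(1-p_k)^f$ for all $f$. Hence $\mathbf E\,o_{k,g}=O(1)$. ∎

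### A.4 Distribution Exploration

**Lemma 4** (Accuracy of samples). *Let $(N,\delta)$ be $(0,\Delta)$ or $(h,h^{-1/3})$. For each arm $k$, the expected number of rounds with $n_k\ge N$ of each of the following kinds is $O(1)$:*

*(a) $k$ is unsafe and $|\theta_k-p_k|\ge\delta$;*

*(b) $k$ is active and $w\le p_k-\delta$.*

*Proof.* For both choices, $\Psi=\sum_{n\ge N}\delta^{-1}e^{-4n\delta^2/9}=O(1)$. By Lemmas 2 and 1, the expectation in (a) is at most
$$D(D+1)\sum_{n\ge N}\mathbf E\,\Pi_{k,n}(|\theta-p_k|\ge\delta)\le6D(D+1)\Psi.$$

For (b), put $y=p_k-\delta$. If $k$ is active and unsafe and $w\le y$, then either $\theta_k\le y$ or $k$ was passed over. Part (a) and Lemma 3 cover these rounds.

Now condition on the past before a round in which $k$ is safe. The past determines which arms would stop the scan if reached. Let $Y$ be the largest sample among those arms other than $k$, or $0$ if there are none. Then $\{w\le y\}=\{Y\le y,\ \theta_k\le y\}$, while $\{Y\le y,\ \theta_k>y\}$ forces a safe pull of $k$. Since $Y$ and $\theta_k$ are conditionally independent,
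$$\mathbf P(w\le y\mid\text{past})\le\frac{\Pi_{k,n_k}(\theta\le y)}{\Pi_{k,n_k}(\theta>y)}\ \mathbf P(\text{safe pull of }k\mid\text{past}).$$
Each value of $n_k$ sees at most one safe pull of $k$. Summing over rounds and applying Lemma 1 gives at most $3\Psi$. ∎

**Lemma 5** (High samples). *Let $Q$ be a predictable set of rounds and let $p_j<x<y<1$. The expected number of safe pulls of $j$ in $Q$ with $\theta_j>y$ is at most*
$$\frac{\log(1+\mathbf E|Q|)}{K(x,y)}+\frac1{2(x-p_j)^2}+2.$$

*Proof.* Let $n_0=\lceil\log(1+\mathbf E|Q|)/K(x,y)\rceil$, and let $S_n$ be the sum of the first $n$ rewards in the sequence of arm $j$. The expected number of $n$ with $n<n_0$ or $S_n>nx$ is at most
$$n_0+\sum_{n\ge1}e^{-2n(x-p_j)^2}\le n_0+\frac1{2(x-p_j)^2}.$$
Each such value of $n_j$ accounts for at most one safe pull. For every other $n$,
$$\Pi_{j,n}(\theta>y)\le\mathbf P(\mathrm{Bin}(n,y)\le nx)\le e^{-nK(x,y)}\le\frac1{1+\mathbf E|Q|}.$$
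Since $Q$ is predictable, those rounds contribute at most $1$ in total. ∎

Call a safe pull of $j$ *inflated* if $\theta_j>p_j+\Delta$. Lemma 5 with $x=p_j+\Delta/2$ and $y=p_j+\Delta$ gives, for predictable $Q$,
$$\mathbf E\,\#\{\text{inflated pulls in }Q\}=O\big(1+\log(1+\mathbf E|Q|)\big).\tag{2}$$
Call a round *bad* if (a) or (b) of Lemma 4 occurs for some arm with $(N,\delta)=(0,\Delta)$. The expected number of bad rounds is $O(1)$.

**Corollary 1.** *In a round that is not bad, every unsafe arm $k$ reached by the scan satisfies $k\le a^*$. A mistake in such a round is an inflated pull of an arm $j>a^*$ or a test of an inactive arm $k<a^*$. The expected numbers of inflated pulls, tests and mistakes are all $O(h)$.*

*Proof.* Suppose the round is not bad and the scan reaches $j>a^*$. Then
$$\theta_j\ge w>p_{a^*}-\Delta>p_j+\Delta.$$
So $j$ must be safe, and its pull is inflated. If some arm is active, then $w>0$ and the scan stops somewhere. If it stops at $k<a^*$, then $k$ is inactive and the pull is a test. The counts follow from (2) and Lemma 3. ∎

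### A.5 Cool-Down Exploration

**Lemma 6.** *Consider any policy, and let $\mu$ be its expected number of mistakes.*

*(a) The expected number of rounds with state outside $\mathcal S$ is $O(\mu)$.*

*(b) Let $s\in\mathcal S$. There are constants $W$ and $q>0$ such that, given any past, the next $W$ rounds contain a mistake or a visit to $s$ with probability at least $q$. Consequently, every stopping time $\tau\le T$ satisfies*
$$\mathbf E\tau=O\big(1+\mu+\mathbf E\,\#\{\text{visits to }s\text{ up to round }\tau\}\big).$$

*Proof.* Whatever is pulled, the next $D$ rewards are all $0$ with conditional probability at least $(1-p_1)^D$. This leads to the state $(D,\dots,D)\in\mathcal S$. The state can leave $\mathcal S$ only through a mistake, and it then returns in $O(1)$ expected rounds. This proves (a).

From any state, the greedy policy can reach $s$ through $D$ failures followed by a fixed sequence of outcomes. Choose $W$ larger than the length of this path. Until a mistake occurs, each required outcome has conditional probability at least $\rho=\min(p_M,1-p_1)$. So $q=\rho^W$ works.

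Finally, split time into blocks of $W$ rounds, continuing the policy arbitrarily after $T$. Exactly $\lceil\tau/W\rceil$ blocks begin by round $\tau$, and whether a block does so is determined by its past. In expectation, at least $q\,\mathbf E\tau/W$ of them contain a mistake or a visit to $s$. All but the last end by round $\tau$. ∎

**Lemma 7.** *The expected number of tests of arm $k$ while it is inactive is at most $h/\lambda_k+O(h^{2/3})$.*

*Proof.* Call an age $g<l_k$ *useful* if, in some state of $\mathcal S$, arm $k$ has age $g$ and arms $1,\dots,k$ are all inactive. Recall that $(k,g)$ is tested at most $o_{k,g}^{1/c_g}$ times.

Suppose $g<l_k$ is not useful. By Corollary 1, $o_{k,g}$ increases only in bad rounds or in states outside $\mathcal S$. Lemma 6(a) gives $\mathbf E\,o_{k,g}=O(h)$. By Jensen's inequality, this age receives $O(h^{1/3})$ expected tests.

If useful ages exist, let $\gamma$ be the largest, with witnessing state $s$. By Lemma 3, it receives at most $F_k+O(1)$ expected tests.

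It remains to treat the ages below $\gamma$. Let $\tau$ be the first round at whose end $L_k>\gamma$, or $T$ if there is none. Consider a visit to $s$ up to round $\tau$, in a round that is not bad.

- If the scan reaches $k$, then $o_{k,\gamma}$ increases.
- Otherwise it stops at an arm $j$ with $\theta_j>\theta_k>p_k-\Delta$. This pull is either a test or a safe pull. In the latter case $j$ is active, so $j>k$ and the pull is inflated.

By Lemma 3 and Corollary 1, the expected number of visits to $s$ up to round $\tau$ is therefore $O(h^{c_\gamma})$. Lemma 6(b) gives $\mathbf E\tau=O(h^{c_\gamma})$. For $g<\gamma$ we have $o_{k,g}\le\tau$ and $c_g\ge3c_\gamma$. So age $g$ receives at most $(\mathbf E\tau)^{1/c_g}=O(h^{1/3})$ expected tests. ∎

### A.6 Proofs of the Theorems

*Proof of Theorem 3.* Bad rounds cost $O(1)$. By Corollary 1, the remaining mistakes fall into three parts.

**Part 1: tests.** A test of $k<a^*$ costs $p_{a^*}\le p_{k+1}$. By Lemma 7, these tests cost at most
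$$\sum_{k=1}^{M-1}\frac{p_{k+1}}{\lambda_k}\,h+O(h^{2/3}).$$

**Part 2: inflated pulls in exceptional rounds.** Let $Q$ consist of the rounds with $a^*\le M$ in which the state is outside $\mathcal S$ or $n_{a^*}<h$. This set is predictable.

A round with $a^*=i$ and $n_i<h$ is a mistake, a safe pull of $i$, or a round in which $i$ is unsafe. Corollary 1 and Lemmas 2 and 6(a) thus give $\mathbf E|Q|=O(h)$. By (2), the inflated pulls in $Q$ cost $O(\log h)$.

**Part 3: the other inflated pulls.** Outside $Q$, a mistake has $a^*\le m$ and $n_{a^*}\ge h$. Put $\delta=h^{-1/3}$. By Lemma 4(b), we may discard $O(1)$ expected rounds and assume $w>p_{a^*}-\delta$.

For $i<j$, let $N_{i,j}$ count the remaining inflated pulls of $j$ with $a^*\le i$. Since $p_{a^*}-p_j=\sum_{i=a^*}^{j-1}(p_i-p_{i+1})$, the cost of this part is
$$\sum_{j=2}^M\sum_{i=1}^{j-1}(p_i-p_{i+1})\,\mathbf EN_{i,j}.$$
Each pull counted by $N_{i,j}$ has $\theta_j>y:=p_{\min(i,m)}-\delta$. Apply Lemma 5 to the set of all rounds, with $x=p_j+\delta$. As $K(x,y)=K(p_j,p_{\min(i,m)})-O(\delta)$,
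$$\mathbf EN_{i,j}\le\frac h{K(p_j,p_{\min(i,m)})}+O(\delta h+\delta^{-2}).$$
So this part costs at most $\Gamma(m)h+O(h^{2/3})$.

Adding the three parts gives $R(T)\le Bh+Ch^{2/3}$ for a constant $C$. Finally, $Ch^{2/3}\le\epsilon Bh+C^3/(\epsilon B)^2$, as one sees by comparing $h^{1/3}$ with $C/(\epsilon B)$. ∎

*Proof of Theorems 1 and 2.* ZL Algorithm 1 is the scan in which the safe arms are exactly the active arms and there are no tests. Lemma 5 and the safe case of Lemma 4(b) hold unchanged, since they use only that the safe set is known before the samples are drawn. Define bad rounds by Lemma 4(b) alone. Every other mistake is then an inflated pull, so there are $O(h)$ expected mistakes.

Parts 2 and 3 now prove Theorem 1. For Theorem 2, omit the condition involving $\mathcal S$ from $Q$ and replace $m$ by $M$. ∎

## B Counterexamples

We use the change-of-measure method of Lai & Robbins (1985), with two standard facts (Lattimore & Szepesvári, 2020, Chapters 14–15). Let $\mathbf P,\mathbf P'$ be the laws of the history under one policy in two instances. By the chain rule, $\mathrm{KL}(\mathbf P,\mathbf P')$ is the $\mathbf P$-expected sum of the divergences between the two conditional reward laws of the pulled arms. By the Bretagnolle–Huber inequality, every event $E$ satisfies $\mathbf P(E)+\mathbf P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbf P,\mathbf P')}$.

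**Lemma 8.** *Suppose a state $s$ is reachable by the greedy policy in two instances, and its best active arms in them are $a\ne a'$. If a policy has $R(T)=O(h)$ in both, then $\mathrm{KL}(\mathbf P,\mathbf P')\ge(1-o(1))h$.*

*Proof.* Let $V$ count visits to $s$ and let $Z$ count mistakes. In each instance $\mathbf EZ=O(h)$, since each mistake costs at least a positive constant. By Lemma 6(b), $V+Z$ stochastically dominates $\mathrm{Bin}(\lfloor T/W\rfloor,q)$. So $V+Z\ge cT$ with probability $1-O(1/T)$, for some $c>0$.

Let $E$ be the event that $a$ is pulled in fewer than half of the visits to $s$. We have $Z\ge V/2$, hence $3Z\ge V+Z$, on $E$ in the first instance and on $E^c$ in the second. Markov's inequality gives $\mathbf P(E)+\mathbf P'(E^c)=O(h/T)$. Now apply the Bretagnolle–Huber inequality. ∎

*Proof of Proposition 1.* For small $\eta>0$, take $D=7$ and
$$l=(3,7,3,1,0,0),\qquad p=(0.9,\ 0.8,\ 0.7,\ 0.6,\ 0.5,\ 0.5-\eta).$$
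In the second instance, change the last rate to $0.5+\eta$. If all pulls succeed, the greedy policy repeats $1,2,3,4,1,4,3,4$. So $|\mathcal I|=4$ in both instances.

If instead only the third pull fails, the greedy policy begins $1,2,3,3,1,4$. In round 7, arms 1 to 4 are all inactive. The best active arm is then arm 5 in the first instance and arm 6 in the second.

Suppose (1) holds in both. By Lemma 8, the expected number of pulls of arm 6 in the first instance is at least $(1-o(1))h/K(0.5-\eta,0.5+\eta)$. Each costs at least $\eta$, because arm 5 is always active. Hence
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{\eta}{K(0.5-\eta,0.5+\eta)}\sim\frac1{8\eta}\qquad(\eta\to0).$$
But $\Gamma(4)$ stays bounded as $\eta\to0$, and so does the coefficient of $\log T$ in (1). This is a contradiction for small $\eta$. ∎

*Proof of Proposition 2.* For small $\eta>0$, take $D=4$ and
$$l=(4,3,2,2,0),\qquad p=(0.9,\ 0.8,\ 0.7,\ 2\eta,\ \eta).$$
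In the second instance, change $l_4$ to $0$. We have $m=|\mathcal I|=5$ in the first instance and $m=|\mathcal I|=4$ in the second. After greedy successes of arms $1,2,3,4$, the best active arms are 5 and 4 respectively.

Suppose (1) holds in both. The reward laws differ only when arm 4 is pulled at age 0 or 1, where their divergence is $K(0,p_4)=\lambda_4$. By Lemma 8, the first instance has at least $(1-o(1))h/\lambda_4$ such pulls in expectation. We work in that instance and use the variables of ZL Algorithms 2–6.

*At most two of these pulls are at age 0.* As long as Algorithm 5 has not been called, the updates preserve the following at each decision:

- $l_k\le L_u^{(k)}\le D$ and $L_{test}^{(k)}\le L_u^{(k)}$;
- $CD\_Explore^{(k)}$ equals $L_{test}^{(k)}-g_k$ if $g_k<L_u^{(k)}$, and equals $\infty$ otherwise.

Thus the belief set is $\{k:g_k\ge L_{test}^{(k)}\}$. At most four of the five arms have age below $4$. So this set is never empty, and Algorithm 5 is never called.

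A pull of arm 4 at age 0 therefore starts a cool-down exploration with $L_{test}^{(4)}=0$. This variable starts at 2. Since $L_u^{(4)}\ge2$, it is at least 1 after a failed exploration (Algorithm 4, line 27) and after a pause or restart (Algorithm 6). So each such pull needs its own preceding successful exploration. There are at most two of those, because each lowers $L_u^{(4)}\in\{2,3,4\}$.

*Pulls at age 1 are expensive.* Suppose arm 4 succeeds in round $t$ and is pulled in round $t+2$. If arms 1, 2 and 3 are all inactive in round $t+2$, their latest successes are forced: arm 3 in round $t+1$, arm 2 in round $t-1$, and arm 1 in round $t-2$. But then arm 3 was active in round $t$. So one of the rounds $t,t+2$ costs at least $p_3-p_4$.

These pairs of rounds are disjoint, since arm 4 succeeds in the first round of a pair and fails in the second. Hence
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{0.7-2\eta}{-\log(1-2\eta)},$$
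which tends to infinity as $\eta\to0$. On the other hand $\Gamma(5)$ stays bounded, because $\eta/K(\eta,2\eta)\to1/(1-\log2)$ and its other denominators are bounded away from zero. This contradicts the first branch of (1).

*The definition $\hat R$.* In either instance, an inactive arm $k$ is pulled only during its cool-down explorations, each of which lasts at most four rounds. At most four of them succeed, and only these reset $check^{(k)}$. A failed exploration increments $check^{(k)}$ and can begin only if $(1-\tilde p^{(k)})^{check^{(k)}}>T^{-2}$.

So at most $5(4h/p_k+1)$ failed explorations have $\tilde p^{(k)}\ge p_k/2$. There is at most one failed exploration per posterior sample size, so by Hoeffding's bound the others number $O(1)$ in expectation. Each inactive pull of $k$ contributes $p_k$ to $R-\hat R$. Summing over the five arms,
$$R(T)-\hat R(T)\le400h+O(1).$$
The coefficient does not depend on $\eta$, so assuming (1) for $\hat R$ leads to the same contradiction. ∎
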